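# The Space Cost of Tracking Malicious Prefixes for All Filtering Policies at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much space an online learner needs to compete with every $k$-leaf pruning of the IP address tree under all misclassification costs simultaneously. Suppose there are $c$ classes of traffic, addresses have $D\ge\log_2(k/\epsilon)$ bits, and the allowed regret is $\epsilon$ per example. For fixed $c$ and $k\ge1/\epsilon$, we prove that $k\,\epsilon^{-c/(c+2)+o(1)}$ bits are necessary, even on i.i.d. traffic and with unlimited time to converge. We also give an algorithm for arbitrary input sequences fixed in advance, and it allows the target tree to change. For $c=2,3$ and $k\ge\epsilon^{1-c}$, it matches the lower bound up to a factor $\epsilon^{-o(1)}D^{O(1)}$. In this range the exponent of $1/\epsilon$ is therefore $1/2$ for two classes and $3/5$ for three. The second exponent comes from the minimal distance problem for points and lines in the plane.

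## 1 Introduction

Malicious traffic clusters by IP prefix, so a small pruning of the address tree can be a good filter. Venkataraman, Blum, Song, Sen and Spatscheck [17] showed how to learn such a filter online in little space. Their algorithm, TrackIPTree, keeps $O(\frac{k}{\epsilon^2}\log\frac k\epsilon)$ leaves. Up to additive terms, it makes at most $1+3\epsilon$ times as many mistakes as the best changing tree with $k$ leaves.

That theorem charges the same amount for a missed spammer and a blocked legitimate sender. The experiments in [17] measure something stronger: the whole curve of accuracy on spam against coverage of legitimate mail. In this paper, we ask how far the theorem can be extended in this direction. How large must one tree be to serve every point of the curve?

### 1.1 Background

A shared reputation service has users with different costs. One tolerates spam but cannot lose legitimate mail, while another blocks aggressively. If the labels distinguish legitimate mail, spam and phishing, each user has three costs. We call a vector of costs a *policy*.

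Each policy may have a different best $k$-leaf tree. Running one learner for each policy in an $\epsilon$-net takes about $\epsilon^{1-c}$ learners when there are $c$ classes. Keeping statistics for all prefixes that carry an $\epsilon/k$ fraction of the traffic, as in hierarchical heavy hitters [4], can take $k/\epsilon$ entries.

One can hope to do better, because the learner need not contain each policy's best tree. It may omit a useful prefix whenever the prefixes it keeps for other policies make up the loss. The question is how many policies can each need prefixes of their own while gaining nothing from the others. This turns out to be a question in incidence geometry.

### 1.2 Contributions

We prove a lower bound (Theorem 3.2) and an upper bound (Theorem 4.2) on the space needed for regret $\epsilon$ per example under every policy. The table gives the exponent of $1/\epsilon$ in the space per comparator leaf. It assumes fixed $c$, $k\ge\epsilon^{1-c}$ and $D\ge\log_2(k/\epsilon)$, and it ignores factors $\epsilon^{-o(1)}D^{O(1)}$.

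| Classes | Lower bound | Upper bound |
|---|---|---|
| $2$ | $1/2$ | $1/2$ |
| $3$ | $3/5$ | $3/5$ |
| $c\ge4$ | $c/(c+2)$ | $(2c-3)/(2c-1)$ |

The lower bound applies to the number of bits of any learner. It also applies to the number of leaves of any learner that predicts with a tree, whatever its memory. It concerns all policies at once, and makes no claim about a single fixed policy.

The upper bound holds in expectation on every sequence fixed in advance. Its regret is additive, and each change of the target costs $\mathrm{poly}(kD/\epsilon)$. So it does not replace the multiplicative bound of [17] for equal costs.

Two geometric results are essential. The lower bound adapts Pohoata's number-field construction [15], and the upper bound uses the incidence theorem of Cohen, Pohoata and Zakharov [3]. Our contribution is to show that this geometry governs the space of the learning problem in both directions.

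## 2 Definitions and Preliminaries

Addresses are strings in $\{0,1\}^D$, and their prefixes are the nodes of a complete binary tree. A *pruning* is obtained from the root by repeatedly splitting a leaf into its two children. As in [17], a *$k$-IPtree* is a pruning with at most $k\le2^D$ leaves, each labelled $+1$ (block) or $-1$ (accept).

An example is a pair $(x_t,y_t)$ of an address and a class in $[c]=\{1,\dots,c\}$. A *policy* is a vector $w\in[-1,1]^c$. The decision $d\in\{\pm1\}$ on class $y$ has *reward* $dw_y$ and *loss* $(|w_y|-dw_y)/2$. Thus the sign of $w_y$ is the right decision, and $|w_y|$ is the cost of the wrong one. We write $\mathrm{Loss}_w$ for total loss. The setting of [17] is $c=2$ and $w=(1,-1)$.

A *learner* sees $x_t$, announces a decision $d_t(w)$ for every policy, and then sees $y_t$. It may be randomized. Its *space* is the number of bits it keeps between examples. It is an *$m$-leaf learner* if, before seeing $x_t$, it commits to a pruning with at most $m$ leaves and to a decision for each leaf and policy. The input sequence does not depend on the learner's random choices.

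A learner is **$(k,\epsilon)$-universal** if, for every sequence of length $T$, every policy $w$ and every $k$-IPtree $h$,
$$\mathbb E\,\mathrm{Loss}_w(\text{learner})\le \mathrm{Loss}_w(h)+\epsilon T+o(T).$$
The $o(T)$ term is uniform over sequences, but may depend on the other parameters in any way. A guarantee of $(1+\epsilon)\mathrm{Loss}_w(h)+O(1)$ for all policies implies this one, so our lower bound applies to it too.

A *split* is a pair $z=(a,b)$ of vectors in $\mathbb R^c$, to be thought of as the class counts of two siblings. Its *mass* is $\|a\|_1+\|b\|_1$, and its *gain* under $w$ is
$$g(z;w)=|\langle a,w\rangle|+|\langle b,w\rangle|-|\langle a+b,w\rangle|.$$
The gain is $2\min(|\langle a,w\rangle|,|\langle b,w\rangle|)$ if the two inner products have opposite signs, and $0$ otherwise. It is at most the mass, and
$$|g(z;w)-g(z;w')|\le2\,\mathrm{mass}(z)\,\|w-w'\|_\infty.\tag{1}$$
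A *bundle* is a finite list of splits. Its mass and gain are the sums over the list.

Let $\Omega=\{w:\|w\|_\infty=1\}$. Put $s_2=1$, and $s_c=c-\frac32$ for $c\ge3$. The upper exponents in the table are $\gamma_c=s_c/(1+s_c)$. Throughout, $c$ is fixed, and unspecified constants may depend on $c$ and on the fixed parameters $\eta$ and $s$ below.

## 3 Lower Bounds

Our hard instance has $N$ regions of the address space and one policy for each. A policy needs the fine structure of its own region. In every other region it wants a single decision, so knowledge of those regions cannot compensate for its loss.

### 3.1 Separated Policies

An *$(N,\beta)$-system* consists of policies $w_1,\dots,w_N$ and probability distributions $p_i^+,p_i^-$ on $[c]$ such that:

- $\langle w_i,p_i^\pm\rangle=\pm\beta$ for each $i$;
- for $j\ne i$, the numbers $\langle w_i,p_j^+\rangle$ and $\langle w_i,p_j^-\rangle$ are nonzero and have the same sign.

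For $c=2$ there is a simple system with $\beta=1/(4N)$. Put $\theta_i=(2i-1)/(2N)$ and $w_i=(1-\theta_i,-\theta_i)$, and let $p_i^\pm$ give the first class probability $\theta_i\pm\beta$.

For general $c$ we use the trace-zero construction of Pohoata [15], which builds on [10]. His construction corresponds to $c=3$. The only change needed for larger $c$ is to replace a square by a sum of squares.

**Lemma 3.1** *Let $\mathbb F$ be a totally real number field of degree $n\ge2$. There is $\kappa=\kappa(\mathbb F,c)>0$ such that, for every $M\ge1$, there is an $(N,\beta)$-system with $N\ge\kappa M^{nc-2}$ and $\beta=\kappa M^{-2n}$.*

**Proof.** View $\mathbb F$ as a subfield of $\mathbb R$. Under its $n$ embeddings, its ring of integers is a lattice of rank $n$. The integers of trace zero form a lattice of rank $n-1$.

Index the system by pairs $(x,t)$. Here $x$ is a vector of $c-2$ integers of $\mathbb F$ whose conjugates all have absolute value at most $M$. The integer $t$ has trace zero, and its conjugates have absolute value at most $M^2$. The number of pairs is at least a constant times $M^{n(c-2)+2(n-1)}=M^{nc-2}$.

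For distinct pairs $i$ and $j$, consider the algebraic integer
$$q_{ij}=\sum_{r=1}^{c-2}(x_{j,r}-x_{i,r})^2+t_j-t_i.$$
If $x_i\ne x_j$, its trace is positive. Otherwise it equals $t_j-t_i\ne0$. Its norm is therefore a nonzero rational integer. All its conjugates have absolute value at most $4cM^2$, so
$$|q_{ij}|/M^2\ge\delta:=(4c)^{1-n}M^{-2n}.$$

Put $\xi_i=x_i/M$ and $\theta_i=t_i/M^2$. Define points of $[-c,c]^{c-1}$ and affine functions by
$$P_j^\pm=\bigl(\xi_j,\ \|\xi_j\|_2^2+\theta_j\pm\delta/2\bigr),\qquad A_i(\xi,\zeta)=\zeta-2\langle\xi_i,\xi\rangle+\|\xi_i\|_2^2-\theta_i.$$
Then $A_i(P_j^\pm)=q_{ij}/M^2\pm\delta/2$, where $q_{ii}=0$. These values are $\pm\delta/2$ when $j=i$, and they have a common sign otherwise.

Map a point $P$ to the distribution with $p_r=1/c+P_r/c^3$ for $r<c$. Each $A_i$ becomes an affine function of $p$, and hence has the form $\langle\tilde w_i,p\rangle$. The entries of $\tilde w_i$ are bounded in terms of $c$ alone. Scaling all the $\tilde w_i$ by one sufficiently small constant gives the policies. ∎

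### 3.2 Analysis

**Theorem 3.2** *Fix $c\ge2$ and $\eta>0$. There is $\kappa>0$ such that the following holds for all sufficiently small $\epsilon$, all $k\ge1/\epsilon$ and all $D\ge\log_2(k/\epsilon)$.*

1. *Every $(k,\epsilon)$-universal learner uses at least $\kappa k\,\epsilon^{-c/(c+2)+\eta}$ bits, even if it has free access to the time and to a random string.*
2. *Every $(k,\epsilon)$-universal $m$-leaf learner has $m\ge\kappa k\,\epsilon^{-c/(c+2)+\eta}$, even if its space is unlimited.*

*For $c=2$, both statements hold with $\eta=0$.*

**Proof.** The fields $\mathbb Q(\cos(2\pi/p))$, for primes $p$, are totally real and have unbounded degree. Choose one whose degree $n$ satisfies
$$\frac{nc-2}{nc+2n-2}\ge\frac c{c+2}-\eta.$$
Apply Lemma 3.1 with $M=(8\epsilon)^{-1/(nc+2n-2)}$. Discard indices until $N$ is the largest power of two not exceeding the lemma's bound $\kappa M^{nc-2}$. Then
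$$\epsilon\le\beta/(8N),\tag{2}$$
and $N$ is at least a constant times $\epsilon^{-c/(c+2)+\eta}$. For $c=2$, the simple system gives (2) with $N$ of order $\epsilon^{-1/2}$. Since $\beta\le1$, we have $N\le1/(8\epsilon)\le k/8$.

**The traffic.** Let $k'$ be the largest power of two that is at most $k/4$. Call the $N$ prefixes of length $\log_2N$ *regions*. Divide each region into $k'$ equal prefixes, called *cells*, and each cell into two *halves*. The assumption on $D$ leaves room for this.

Give cell $r$ of region $i$ an independent uniform sign $\sigma_{ir}$. Given $\sigma$, the examples are i.i.d. The address is a uniformly random half, padded with zeros. The class is drawn from $p_i^{\sigma_{ir}}$ in the left half of cell $(i,r)$, and from $p_i^{-\sigma_{ir}}$ in the right half.

**The comparators.** Under $w_i$, the Bayes-optimal decision is constant on every region except region $i$. It is therefore an IPtree $h_i$ with $N-1+2k'\le k$ leaves. Disagreeing with $h_i$ never lowers the expected loss, and in region $i$ it raises the expected loss by exactly $\beta$.

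Say that the learner *errs* at time $t$ if $d_t(w_i)\ne h_i(x_t)$, where $i$ is the region of $x_t$. Apply universality to each pair $(w_i,h_i)$, take expectations, and sum over $i$. This gives
$$\beta\sum_{t\le T}\Pr[\text{error at }t]\le N\epsilon T+o(T).$$
By (2), there is a time $t$ at which the error probability is at most $1/6$.

**Bits.** The address $x_t$ is independent of $\sigma$ and of the state $Y$ before time $t$. Given $Y$ and the random string, we can guess $\sigma_{ir}$ by running the learner on a random half of cell $(i,r)$ and reading its decision for $w_i$. These guesses have average error at most $1/6$.

Let $H_2$ be the binary entropy. By Fano's inequality, concavity of $H_2$, and independence of the signs, the space is at least
$$I(\sigma;Y\mid\text{random string})\ge(1-H_2(1/6))\,Nk'.$$

**Leaves.** Fewer than $m$ cells are internal nodes of the learner's pruning. In every other cell the two halves get the same decision, so one of them is wrong. Hence $\frac12(1-m/(Nk'))\le\frac16$, which gives $m\ge\frac23Nk'$.

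Since $k'>k/8$, both statements follow. ∎

**Tuned thresholds.** The bound on bits also holds if the learner outputs a real score and each policy uses a fixed threshold chosen with full knowledge of the traffic distribution. In that case, guess $\sigma_{ir}$ by comparing the scores of the two halves. The guess is right whenever both halves are classified correctly, so its average error is at most $1/3$.

## 4 Algorithm and Analysis

We now describe an algorithm, *TrackAllPolicies*. It keeps a split only while some policy gains a lot from it compared with what that policy gains from other splits. The following lemma, proved in Section 5, limits the number of such splits.

**Lemma 4.1 (Packing)** *Fix $s>s_c$. Let $K\ge1$ and $0<\epsilon\le1$. Suppose that bundles $Z_1,\dots,Z_n$ have total mass at most $D$, and that $w_1,\dots,w_n\in\Omega$ satisfy*
$$K\,g(Z_i;w_i)>\epsilon+\sum_{j\ne i}g(Z_j;w_i)\qquad\text{for all }i.$$
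*Then $n\le Q$, where $Q=\lceil CK(D/\epsilon)^{s/(1+s)}\log(2KD/\epsilon)\rceil$ and $C$ depends only on $c$ and $s$.*

### 4.1 Subproblems of *TrackAllPolicies*

There are four subproblems: predicting at a leaf, proposing splits, discarding splits, and making the approximation additive. We first fix the time scales.

Assume $\epsilon<1/2$. Let $W$ be the set of points of $\Omega$ whose coordinates are multiples of $1/\lceil1/\epsilon\rceil$. It is an $\epsilon$-net of size $O(\epsilon^{1-c})$. Let $L$ be the least integer with $2^{L-1}\ge3kD|W|/\epsilon$. Set
$$K=kL,\qquad H_0=\lceil K/\epsilon\rceil,\qquad H=2^{L-1}H_0,\qquad\Lambda=\lceil\log_2(1/\epsilon)\rceil.$$
With $Q$ as in Lemma 4.1, set
$$r=L+1+\lceil\log_2(\Lambda/\epsilon)\rceil,\qquad C^*=4L^2rQ+2r,\qquad m=1+D\Lambda C^*,\qquad B=\lceil2cm/\epsilon^2\rceil.$$

A *block* is $B$ examples, a *round* is $H_0$ blocks, and an *epoch* is $2^{L-1}$ rounds, or $H$ blocks. The algorithm restarts after each epoch. For $0\le j<L$, partition the epoch into consecutive *intervals of level $j$*, each of $2^j$ rounds. We write $|I|$ for the number of blocks in an interval $I$.

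Let $u_b(v)\in\mathbb R^c$ be the vector of class counts under prefix $v$ in block $b$, divided by $B$. Let $z_{v,b}=(u_b(v0),u_b(v1))$. The splits of one block have total mass $D$. The *value* of a pruning $P$ in block $b$ is
$$V_b(P;w)=\sum_{v\text{ leaf of }P}|\langle u_b(v),w\rangle|=|\langle u_b(\text{root}),w\rangle|+\sum_{v\text{ internal in }P}g(z_{v,b};w),\tag{3}$$
where the second equality follows by telescoping. The value lies in $[0,1]$ and is $1$-Lipschitz in $w$ for $\|\cdot\|_\infty$. Any labelling of $P$ earns reward at most $B\,V_b(P;w)$ in the block.

**Predicting at a Leaf** During block $b$, the algorithm *holds* a set of nodes. Its pruning $P_b$ has these nodes and their ancestors as internal nodes. Each leaf counts the classes it has seen in the current block.

If $x_t$ reaches a leaf with count vector $\nu$, the algorithm outputs the score $f_t=\nu+\zeta_t/\epsilon$, where $\zeta_t$ is fresh and uniform in $[-1,1]^c$. The decision for $w$ is $\mathrm{sign}\langle f_t,w\rangle$. This is follow-the-perturbed-leader, used for all policies at once as in [11]. At the end of the block, the counts determine $z_{v,b}$ for every held node $v$.

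**Proposing Splits** Nodes are held through *tickets*, which are managed by a *layer*. For each example, each of its $D$ proper prefixes $v$, and each $w\in W$, the layer independently creates a ticket $(v,w)$ with probability
$$\pi=1/(BH_0D|W|).$$
A ticket created in block $b$ is *born* in block $b+1$. It is then *live*, and holds $v$, until it is evicted or the epoch ends. It *belongs* to the $L$ intervals that contain its birth block.

Each ticket has $L$ independent flags, one per level, each set with probability $q=1/(2L)$. A ticket with no flag set is *plain*.

**Discarding Splits** Let $I$ be an interval of level $j$. Its *guards* are the tickets that belong to it and have flag $j$ set. Let $F_{I,b}$ be the set of nodes held by these guards in block $b$. For each $w\in W$, and each ticket $e=(v,w)$ belonging to $I$, the layer accumulates
$$G_I(w)=\sum_{b\in I}\ \sum_{v'\in F_{I,b}}g(z_{v',b};w),\qquad R_I(e)=\sum_{\substack{b\in I:\ e\text{ live in }b\\ v\notin F_{I,b}}}g(z_{v,b};w).$$
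When $I$ ends, each live ticket $e=(v,w)$ belonging to $I$ is evicted unless
$$K\,R_I(e)>G_I(w)+\epsilon|I|.\tag{4}$$
In particular, the guards of $I$ are evicted. Intervals that end together are processed in increasing order of level.

The dyadic schedule, and the use of random guards so that plain tickets affect no one else, are adapted from Peng and Rubinstein [13].

**Making the Approximation Additive** One layer will recover about half of the comparator's gain. We therefore run $\Lambda$ layers with independent randomness, and hold every node that any of them holds. When a layer computes $G_I$ and $R_I$, it replaces $z_{v,b}$ by zero if an earlier layer holds $v$ in block $b$.

If a layer ever has more than $C^*$ tickets, live or waiting to be born, the algorithm *aborts*. It then outputs $+1$ until the epoch ends.

### 4.2 Analysis

**Theorem 4.2** *Fix $c\ge2$ and $\eta>0$. For $0<\epsilon<1/2$, TrackAllPolicies, run with parameter $\epsilon/5$ and a suitable $s$, uses*
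$$\bigl(k\,\epsilon^{-\gamma_c-\eta}+\epsilon^{1-c}\bigr)\,(D\log(1/\epsilon))^{O(1)}$$
*bits and $k\,\epsilon^{-\gamma_c-\eta}(D\log(1/\epsilon))^{O(1)}$ leaves, up to constant factors. There is $A=(kD/\epsilon)^{O(1)}$ such that, for every fixed sequence of length $T$, every policy $w$, and every sequence $h$ of $k$-IPtrees that changes $\Delta$ times,*
$$\mathbb E\,\mathrm{Loss}_w(\text{TrackAllPolicies})\le\mathrm{Loss}_w(h)+\epsilon T+A(\Delta+1).$$

In particular, the algorithm is $(k,\epsilon)$-universal, and its space does not depend on $T$.

We first analyze one epoch with aborts disabled. In the next two lemmas we consider one layer and condition on all earlier layers. The splits $z_{v,b}$, some of them replaced by zero, are then fixed.

**Lemma 4.3** *With probability at least $1-\epsilon/\Lambda$, the layer never has more than $C^*$ tickets.*

**Proof.** Fix an interval $I$ of level $j$. Condition on all ticket creations and on all flags below level $j$. This fixes the set $\mathcal E$ of tickets belonging to $I$, the blocks of $I$ in which each is live, and which of them reach test (4) for $I$. The guards are an independent sample of $\mathcal E$ at rate $q$.

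For $F\subseteq\mathcal E$ and $e\notin F$, say that $e$ *beats* $F$ if it reaches the test and would pass it with guard set $F$. Let $X(F)$ be the number of such $e$. Enlarging $F$ can only decrease $R_I$ and increase $G_I$, so $X$ is nonincreasing.

We claim that, for every $F$, at most $Q$ tickets $e\in F$ beat $F\setminus\{e\}$. For such a ticket $e=(v,w)$, form the bundle $Z_e$ of the splits $z_{v,b}/|I|$, over the blocks $b\in I$ in which $e$ is the only ticket of $F$ holding $v$. No pair $(v,b)$ is used twice, so the total mass is at most $D$. With guard set $F\setminus\{e\}$,
$$R_I(e)=|I|\,g(Z_e;w),\qquad G_I(w)\ge|I|\sum_{e'\ne e}g(Z_{e'};w).$$
Thus (4) gives the hypothesis of Lemma 4.1, and the claim follows.

We now use the sampling argument of Clarkson [2] and Gärtner and Welzl [6]. If $F$ is an independent sample at rate $q'$, the event $e\in F$ is independent of $F\setminus\{e\}$. Hence
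$$\mathbb E X(F)\le\sum_e\Pr[e\text{ beats }F\setminus\{e\}]=\frac1{q'}\,\mathbb E\,\#\{e\in F:e\text{ beats }F\setminus\{e\}\}\le\frac Q{q'}.$$
A sample at rate $q$ can be coupled to contain $r$ independent samples at rate $q/r$. By Markov's inequality and monotonicity, more than $2rQ/q=4LrQ$ tickets survive $I$ with probability at most $2^{-r}$.

The number of births in a round is a sum of independent indicators with mean at most $1$. It reaches $r$ with probability at most $1/r!\le2^{-r}$, since $r\ge4$.

There are at most $2^{L+1}$ intervals and rounds in total, so with probability at least $1-\epsilon/\Lambda$ none of these events occurs. At any time, the completed rounds are a disjoint union of at most $L$ completed intervals. Every ticket either survived one of these intervals, or has its birth in the current or next round. The total is at most $4L^2rQ+2r$. ∎

**Lemma 4.4** *Fix $w\in W$ and a set $U$ of at most $k$ nodes of depth less than $D$. Let $G$ be the sum of $g(z_{v,b};w)$ over all pairs $(v,b)$ such that the layer holds $v$ in block $b$. Let $X$ be the same sum over the pairs with $v\in U$ that it does not hold. Then $\mathbb EX\le\mathbb EG+4\epsilon H$.*

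**Proof.** Condition on the set of flagged tickets and on their flags. This determines every $F_{I,b}$ and $G_I$. It therefore determines the fate of a hypothetical plain ticket created in any given block.

Fix $v\in U$, and scan the blocks starting at $b=1$.

- If a plain ticket $(v,w)$ created in block $b$ would fail no test in the epoch, *mark* $b$ and move to $b+1$.
- Otherwise, it would be evicted at the end of an interval $I$ with last block $b'>b$. Call $[b,b']$ a *piece*, and move to $b'+1$.

*Pieces.* The gain of $v$ missed in blocks $b+1,\dots,b'$ is at most $R_I$ of the hypothetical ticket, because nodes in the sets $F_{I,\cdot}$ are held. Block $b$ contributes at most $1\le\epsilon|I|/K$. Since (4) fails, the piece contributes at most $(G_I(w)+2\epsilon|I|)/K$.

Distinct pieces use distinct intervals. The intervals of one level are disjoint, so their values $G_I(w)$ sum to at most $G$. All pieces together therefore contribute at most
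$$L(G+2\epsilon H)/K=(G+2\epsilon H)/k.$$

*Marked blocks.* Consider, in time order, the examples under $v$ in marked blocks. Under our conditioning, each one that created no flagged ticket $(v,w)$ independently creates a plain one with probability at least $\pi(1-q)^L\ge\pi/2$. After the block of the first success, $v$ is held for the rest of the epoch.

In expectation, there are at most $2/\pi$ trials up to the first success. At most $B$ more examples lie in the same block. Removing the conditioning, at most $\pi BH$ examples create flagged tickets $(v,w)$ in expectation. A block's gain at $v$ is at most its number of examples under $v$, divided by $B$. So the expected gain missed in marked blocks is at most
$$\frac2{\pi B}+1+\pi H\le3H_0D|W|+\frac H{H_0}\le\frac{2\epsilon H}k.$$
Add the two contributions and sum over $v\in U$. ∎

**Proof of Theorem 4.2.** We work with parameter $\epsilon$ and rescale at the end. By homogeneity, assume $w\in\Omega$. Consider a complete epoch in which $h$ does not change.

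*The value of our pruning.* Take $\bar w\in W$ within $\epsilon$ of $w$, and let $U$ be the set of internal nodes of $h$. All gains in this step are under $\bar w$. Let $X_j$ be the expected gain of the pairs $(v,b)$ with $v\in U$ that are held by none of the first $j$ layers. Let $O_j$ be the expected gain of the pairs with $v\notin U$ that are held by layer $j$ and by no earlier layer.

Layer $j$ has expected gain $X_{j-1}-X_j+O_j$. Lemma 4.4 gives
$$2X_j\le X_{j-1}+O_j+4\epsilon H.$$
By induction, $X_\Lambda\le2^{-\Lambda}X_0+\sum_jO_j+4\epsilon H$, and $X_0\le H$ by (3). The expected gain of all held pairs is therefore
$$X_0-X_\Lambda+\sum_jO_j\ge X_0-5\epsilon H.$$
Ancestors add only nonnegative gain. Using (3) and passing back from $\bar w$ to $w$,
$$\mathbb E\sum_bV_b(P_b;w)\ge\sum_bV_b(h;w)-7\epsilon H.\tag{5}$$

*The reward at the leaves.* Let $\Psi(a)=\mathbb E|a+\langle w,\zeta\rangle/\epsilon|$, with $\zeta$ uniform in $[-1,1]^c$. Some coordinate of $w$ is $\pm1$, so the noise has density at most $\epsilon/2$ and $\Psi'$ is $\epsilon$-Lipschitz. Also, $\Psi(a)\ge|a|$ and $\Psi(0)\le c/\epsilon$.

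At a leaf with $a=\langle\nu,w\rangle$, the expected reward on class $y$ is
$$\Psi'(a)w_y\ge\Psi(a+w_y)-\Psi(a)-\epsilon/2.$$
Condition on the tickets, which are independent of the $\zeta_t$, and sum over a block. If $P_b$ has at most $m$ leaves, the expected reward is at least
$$B\,V_b(P_b;w)-mc/\epsilon-\epsilon B/2\ge B\,(V_b(P_b;w)-\epsilon).$$

*The total loss.* By Lemma 4.3, an abort has probability at most $\epsilon$. Without an abort, every $P_b$ has at most $m$ leaves. With one, the reward is still at least $B\sum_bV_b(P_b;w)-2BH$, where $P_b$ refers to the run with aborts disabled.

Together with (5), this shows that our expected reward is at most $10\epsilon BH$ below that of $h$. Our excess loss in the epoch is thus at most $5\epsilon BH$. At most $\Delta+1$ epochs contain a change or are incomplete, and each costs at most $A=BH$. Replacing $\epsilon$ by $\epsilon/5$ gives the stated regret.

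*The space.* The algorithm stores at most $\Lambda C^*$ tickets. Each has a prefix, a policy, a birth time, and $L$ flags and counters. It also stores $\Lambda L|W|$ counters $G_I(w)$, a clock for the epoch, and a tree with at most $m$ leaves.

All gains are multiples of $1/(B\lceil1/\epsilon\rceil)$, so every counter takes $O(\log(kD/\epsilon))$ bits. Since $k\le2^D$, this quantity and $L$, $r$, $\Lambda$ are all $O(D+\log(1/\epsilon))$. Choosing $s>s_c$ with $s/(1+s)\le\gamma_c+\eta$ completes the proof. ∎

## 5 Proof of the Packing Lemma

We use the following theorem without proof.

**Theorem 5.1 (Cohen, Pohoata and Zakharov [3, Corollary 1.2])** *For every $\eta>0$ there is $C_\eta$ with this property. Given $n\ge2$ points $u_i\in[0,1]^2$ and lines $\ell_i\ni u_i$, some $i\ne j$ satisfy $\mathrm{dist}(u_j,\ell_i)\le C_\eta n^{-2/3+\eta}$.*

We first turn this into a statement about splits. Closeness to a line is not enough by itself, because a policy gains only if it separates the two halves of a split by a margin. A random colouring supplies the margin.

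**Lemma 5.2** *Fix $s>s_c$, and let $\rho=1/48$ and $0<\beta\le1$. Suppose that splits $z_1,\dots,z_n$ of mass at most $1$ and policies $w_1,\dots,w_n\in\Omega$ satisfy $g(z_i;w_i)\ge\beta$, and $g(z_i;w_j)<\rho\beta$ for $i\ne j$. Then $n=O(\beta^{-s})$.*

**Proof.** For $c=2$, (1) shows that the $w_i$ are $\beta/4$-separated points on the boundary of a square, so $n=O(1/\beta)$. Assume $c\ge3$.

*Reduction to the plane.* Keep the policies on the most popular facet of the cube. We may assume that this fixes coordinate $c$. Round coordinates $3,\dots,c-1$ to a grid, with error at most $\rho\beta/2$, and keep the most popular grid point. These steps reduce $n$ by a factor $O(\beta^{3-c})$. By (1), each gain changes by at most $\rho\beta$.

Each policy is now a point $u_i\in[-1,1]^2$. The two inner products in $g(z_i;\cdot)$ are affine functions $A_i,B_i$ on this square, with $\|\nabla A_i\|_2+\|\nabla B_i\|_2\le1$.

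Put $\delta=\beta/4$. Exchange $A_i$ and $B_i$ if necessary, and multiply each by a factor in $(0,1]$, so that
$$A_i(u_i)=\delta,\qquad B_i(u_i)=-\delta.$$
This increases no gain. So for $j\ne i$, the gain of split $i$ at $u_j$ is less than $2\rho\beta=\delta/6$.

*The lines.* Write $A_i+B_i=\lambda_iN_i$, where $0\le\lambda_i\le1$ and $N_i$ is affine, has a unit gradient, and vanishes at $u_i$. If $A_i+B_i\equiv0$, take any such $N_i$. Let $\ell_i$ be the zero set of $N_i$.

After halving the family and possibly exchanging the coordinates, we have $|\partial_1N_i|\ge1/\sqrt2$ for all $i$. Choose $\mu_i$, with $|\mu_i|\le\sqrt2$, so that $E_i=A_i-\mu_iN_i$ depends only on the second coordinate. Then $E_i(u_i)=\delta$, the slope of $E_i$ is at most $2$ in absolute value, and
$$A_i=E_i+\mu_iN_i,\qquad B_i=-E_i+(\lambda_i-\mu_i)N_i.\tag{6}$$

*The margin.* We claim that, after losing another factor $O(\log(2/\beta))$, we may assume
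$$|E_i(u_j)|\ge\delta/6\qquad\text{for all }i,j.\tag{7}$$
Let $\varphi_i$ be the second coordinate of $u_i$, and let $\psi_i$ be the zero of $E_i$. Put $\theta_i=|\varphi_i-\psi_i|\ge\delta/2$, with $\theta_i=\infty$ if $E_i$ is constant. For finite $\theta_i$,
$$|E_i(u_j)|=\delta\,|\varphi_j-\psi_i|/\theta_i.$$
The indices with $\theta_i\ge4$ already satisfy (7), since $|\varphi_i-\varphi_j|\le2$. The others fall into $O(\log(2/\beta))$ groups of the form $\theta\le\theta_i<2\theta$.

For such a group, cut the real line into intervals of length $\theta/3$, and colour each red or blue by a fair coin. Keep $i$ if the interval of $\varphi_i$ is red, while the interval of $\psi_i$ and its two neighbours are blue. These four intervals are distinct, so some colouring keeps at least $1/16$ of the group. Any kept $i,j$ have $|\varphi_j-\psi_i|\ge\theta/3$, which gives (7). Taking the largest group proves the claim.

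*Conclusion.* Suppose that $|N_i(u_j)|\le\delta/36$ for some $i\ne j$. Both coefficients of $N_i$ in (6) are less than $3$ in absolute value. By (7), $A_i(u_j)$ and $B_i(u_j)$ then have opposite signs and absolute values at least $\delta/12$. The gain is at least $\delta/6$, a contradiction.

Hence $\mathrm{dist}(u_j,\ell_i)>\delta/36$ for all $i\ne j$. By Theorem 5.1, rescaled to $[-1,1]^2$, the remaining family has size $O(\beta^{-3/2-\eta})$ for every $\eta>0$. Restoring the lost factors gives $n=O(\beta^{-(c-3/2)-\eta}\log(2/\beta))$. Take $\eta<s-s_c$. ∎

The next lemma says that splits which help their own policies must also help other policies. The subsampling step is the one used in [3, Corollary 1.3].

**Lemma 5.3** *Fix $s>s_c$. There is $\kappa>0$ with this property. Let $(z,w)$ be a finitely supported random pair, consisting of a split of mass at most $1$ and a policy in $\Omega$. Let $(z',w')$ be an independent copy. Then*
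$$\mathbb E\,g(z;w')\ge\kappa\,\bigl(\mathbb E\,g(z;w)\bigr)^{1+s}.$$

**Proof.** Let $\theta=\mathbb Eg(z;w)$, and assume $\theta>0$. Gains below $\theta/2$ contribute at most $\theta/2$. The others lie in $J=O(\log(2/\theta))$ ranges $[\beta,2\beta)$. So for some $\beta\in[\theta/2,1]$,
$$\alpha:=\Pr[g(z;w)\ge\beta]\ge\theta/(4J\beta).$$

Fix $s'\in(s_c,s)$, and let $n_0=O(\beta^{-s'})$ be a positive integer upper bound from Lemma 5.2. Draw $2n_0$ independent pairs $(z_i,w_i)$, each conditioned on $g(z_i;w_i)\ge\beta$. Call an ordered pair $i\ne j$ *helpful* if $g(z_i;w_j)\ge\rho\beta$.

Deleting one index from each helpful pair leaves a family to which Lemma 5.2 applies. So there are always at least $n_0$ helpful pairs, and a given pair is helpful with probability at least $1/(4n_0)$. Therefore, for some constant $\kappa'>0$,
$$\mathbb Eg(z;w')\ge\frac{\alpha^2\rho\beta}{4n_0}\ge\kappa'\,\frac{\theta^2\beta^{s'-1}}{J^2}.$$
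Since $s'\ge1$ and $\beta\ge\theta/2$, this is at least a constant times $\theta^{1+s'}/J^2$. That in turn is at least a constant times $\theta^{1+s}$. ∎

**Proof of Lemma 4.1.** Each $g(Z_i;w_i)$ lies in $(\epsilon/K,D]$. At least half of the bundles have mass at most $\mu=2D/n$. Among these, keep $n'\ge n/(2J)$ whose gains $g(Z_i;w_i)$ lie in a common range $[a,2a]$. Here $a\ge\epsilon/K$ and $J=O(\log(2KD/\epsilon))$.

Choose a kept index $i$ uniformly, and set $w=w_i$. Choose each split of $Z_i$ with probability equal to its mass divided by $\mu$, and let $z$ be that split scaled to mass $1$. With the remaining probability, let $z$ be zero. Then $\mathbb Eg(z;w)\ge a/\mu$. Summing over kept indices and using the hypothesis,
$$\mathbb Eg(z;w')=\frac1{n'^2\mu}\sum_{i,j}g(Z_j;w_i)\le\frac{2a(K+1)}{n'\mu}.$$
Lemma 5.3 now gives
$$\frac{4K}{n'}\ge\kappa\Bigl(\frac a\mu\Bigr)^s\ge\kappa\Bigl(\frac{\epsilon n}{2KD}\Bigr)^s.$$
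Hence $n^{1+s}=O\bigl(JK^{1+s}(D/\epsilon)^s\bigr)$, which proves the lemma. ∎

## 6 Other Related Work

Helmbold and Schapire [8] showed how to compete with the best pruning of a known tree when space is not limited. For general experts with limited memory, Srinivas et al. [16] proved lower bounds, Peng and Zhang [14] obtained sublinear space, and Peng and Rubinstein [13] obtained the near-optimal regret $\tilde O(\sqrt{nT/S})$ for $n$ experts and space $S$. These results concern a single loss. For $k$-IPtrees, $n$ is exponential in $k$, so using them directly takes exponentially long to converge. The space lower bound of [16] weakens as $T$ grows with $\epsilon$ fixed, whereas Theorem 3.2 allows any rate of convergence. The hypothetical-ticket argument in Lemma 4.4 descends from [13, 14].

Competing with a class of hypotheses under many losses at once is called omniprediction [7]. Its regret and sample complexity have been studied for binary labels [12] and for several classes [9]. Bateni et al. [1] study a different measure of size, the number of linear scores. We know of no earlier space bounds for omniprediction against prunings. The exponent $1/2$ for two classes is the familiar rate for approximating a convex trade-off curve by a polygon; see, for example, [5].

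## 7 Conclusion

We have studied how far small-space tracking of malicious prefixes extends from one filtering policy to all policies. The extension is possible, but the space per comparator leaf must grow polynomially in $1/\epsilon$. For $k\ge\epsilon^{1-c}$ and $D\ge\log_2(k/\epsilon)$, up to factors $\epsilon^{-o(1)}D^{O(1)}$, the exponent is exactly $1/2$ for two classes and $3/5$ for three.

For $c\ge4$ our bounds do not meet. The algorithm depends on geometry only through Lemma 5.2, so proving that lemma for every $s>c/2$ would close the gap. We also leave open the case of smaller $k$, and the space needed for a multiplicative guarantee under all policies.
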